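# Optimal convergence rates of transformed full-Newton steps for convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kraria, Merikhi and Benterki recently analyzed a full-Newton step algorithm for convex quadratic optimization based on $\psi(t)=t^{5/4}$, and suggested that powers between $\frac12$ and $1$ might do better. We determine the best rate of every power $t^q$, $q>0$, when the barrier parameter is chosen freely at each step. On any strictly feasible problem, the infimum of the linear rates of the duality gap is $(1-\frac1q)_+$ if a strictly complementary solution exists, and $(1-\frac1{2q})_+^2$ otherwise. The second lower bound assumes a weak centrality condition, except on homogeneous problems. Both formulas extend to all directions with a decreasing profile. Thus no power above $\frac12$ is superlinear on all problems. For $q\le\frac12$, we show that safeguarded full steps, started near the central path, reduce the gap by a factor $\varepsilon$ with $2^{O(n)}\log\log(1/\varepsilon)$ Newton systems, whatever the data. The bound $O(\sqrt n\log(1/\varepsilon))$ is retained.

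**AMS subject classifications (2020):** 90C51; 90C20.

**Keywords:** Interior point algorithm; Convex quadratic programming; Algebraic transformation; Lower bound; Strict complementarity.

## 1 Introduction

The algebraic equivalent transformation (AET) technique produces search directions by rewriting the centering equation before it is linearized. Darvay [3] used the form $\psi(xs/\mu)=\psi(e)$ for linear optimization (LO), and Achache [1] carried the case $\psi(t)=\sqrt t$ over to convex quadratic optimization (CQO). Darvay and Takács [4] used the form $\psi(xs/\mu)=\psi(\sqrt{xs/\mu})$ with $\psi(t)=t^2$. For this second form, Kheirfam and Nasrollahi [7] studied the powers $q\ge2$. Zaoui et al. studied $q=\frac32$ and $q=\frac74$ for LO [16, 18], and $q=2$ for CQO [17].

Recently, Kraria, Merikhi and Benterki [8] took $q=\frac54$. They proved a bound of about $7\sqrt n\ln(n\mu^0/\epsilon)$ iterations, observed fewer iterations than with $q=2$, and proposed the powers between $\frac12$ and $1$ as a way to improve the complexity. We ask how far such improvements can go. We keep the direction and the full step, and we allow any sequence of barrier parameters.

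The answer depends on strict complementarity, which always holds in LO but can fail in CQO. When it holds, the classical direction can converge quadratically (Ye and Anstreicher [15]). When it fails, Monteiro and Wright [12] excluded superlinear convergence for a large class of methods based on that direction. El-Bakry, Tapia and Zhang [5] found the factor $\frac14$ for step lengths tending to one. Superlinear convergence was recovered by Mizuno [9], who estimates the optimal partition, and by Sturm [14] and Stoer, Wechs and Mizuno [13], who use higher derivatives. See [10] for recent work on the semidefinite case. These superlinear rates are asymptotic. For LO, Monteiro and Tsuchiya [11] gave a global doubly logarithmic bound involving a condition number, and Allamigeon et al. [2] gave a bound depending only on the dimension.

We prove two results for strictly feasible CQO problems.

* **The optimal rate (Theorem 1).** For each direction with a decreasing profile (Definition 1), one number $\omega$ determines the best rate, and $\omega=1/q$ for the power $t^q$. The infimum of the rates is $(1-\omega)_+$ with strict complementarity and $(1-\omega/2)_+^2$ without it. The second lower bound uses a condition much weaker than membership in a wide neighborhood. For the direction of [8], the two rates are $\frac15$ and $\frac9{25}$.
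* **A doubly logarithmic bound (Theorem 2).** For $q\le\frac12$ and a well-centered start, the choice of barrier parameters alone gives a data-independent bound that is doubly logarithmic in the accuracy, although exponential in $n$. The algorithm accepts or discards trial full steps. It uses no step length, partition estimate or higher derivative.

So, within these conditions, the powers proposed in [8] improve the linear rate, and they are superlinear exactly on the strictly complementary problems. The threshold for all of CQO is $q=\frac12$. To our knowledge, neither the exact rates of the transformed directions nor a bound like that of Theorem 2 has been published. We do not improve the asymptotic orders of [13, 14].

Section 2 fixes the notation. Section 3 describes the directions and the algorithm. Section 4 contains the proofs, Section 5 compares particular directions, and Section 6 concludes.

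## 2 Preliminaries

We study the pair

$$\min\{f(x)=\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty-\tfrac12x^TQx:\ A^Ty+s=Qx+c,\ s\ge0\},\tag{D}$$

where $Q$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m\ge0$. Operations on vectors are componentwise, $e$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $(t)_+=\max(t,0)$. Arithmetic is exact.

Since $(x,s)$ determines $y$, we work with $z=(x,s)\in\mathbb R^{2n}$. Let $\mathcal F$ be the set of feasible pairs and $\mathcal F^0$ the set of those with $z>0$. We always assume $\mathcal F^0\ne\emptyset$. Then optimal pairs exist, and they are the points of $\mathcal F$ where the gap $g(z)=x^Ts$ vanishes. For each $\mu>0$, there is a unique central point $z(\mu)\in\mathcal F^0$ with $x(\mu)s(\mu)=\mu e$. We measure proximity by

$$\delta(z,\mu)=\|xs/\mu-e\|.$$

Differences of feasible pairs belong to the $n$-dimensional space

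$$\mathcal L=\{w=(w_x,w_s):\ Aw_x=0,\ w_s-Qw_x\in\operatorname{Im}A^T\},$$

and

$$w_x^Tw'_s=w_x^TQw'_x\qquad(w,w'\in\mathcal L).\tag{1}$$

In particular, $w_x^Tw_s\ge0$. Hence, for $z>0$ and $w\in\mathcal L$,

$$\big\|w_x\sqrt{s/x}\big\|^2+\big\|w_s\sqrt{x/s}\big\|^2\le\Big\|\sqrt{xs}\Big(\frac{w_x}x+\frac{w_s}s\Big)\Big\|^2.\tag{2}$$

Let $D$ be the set of indices $i$ with $x_i=s_i=0$ at every optimal pair. We call the problem *degenerate* if $D\neq\emptyset$. As the optimal set is convex, this means that no strictly complementary solution exists.

## 3 Search directions and barrier schedules for CQO

**Definition 1.** A *profile* is a strictly decreasing $C^2$ function $r:(\ell,\infty)\to\mathbb R$, where $0\le\ell<1$, such that $r(1)=0$ and $r'(1)=-1$. We put

$$\omega=-\lim_{u\to\infty}r(u)\in(0,\infty].$$

The *step with target* $\mu>0$ takes $z\in\mathcal F^0$ to $z_+=z+\Delta z$, where

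$$\Delta z\in\mathcal L,\qquad \frac{\Delta x}x+\frac{\Delta s}s=r\Big(\frac{xs}\mu\Big).\tag{3}$$

By (2), this Newton system has a unique solution. In the notation of [8], $p_v=v\,r(v^2)$ with $v=\sqrt{xs/\mu}$. For $\psi(t)=t^q$, $q>0$, the transformations of [3] and [4] give the *power profiles*

$$r(u)=\frac{u^{-q}-1}q,\qquad \ell=0,\tag{4}$$

$$r(u)=\frac1q\Big(\frac1{2u^{q/2}-1}-1\Big),\qquad \ell=4^{-1/q}.\tag{5}$$

Both have $\omega=1/q$. The classical direction is (4) with $q=1$, and the direction of [8] is (5) with $q=\frac54$.

A step is *admissible* if $xs>\ell\mu e$ and $z_+\in\mathcal F^0$. A *run* is an infinite sequence of admissible steps $z^k\to z^{k+1}$ with arbitrary targets $\mu_k$. We write $g_k=g(z^k)$ and consider two conditions on a run:

$$g_k^2\big/\min_ix_i^ks_i^k\to0,\tag{C1}$$

$$g_k\to0\quad\text{and}\quad\inf_{k,i}\,x_i^ks_i^k/\mu_k>\ell.\tag{C2}$$

Condition (C1) holds whenever $g_k\to0$ within a neighborhood $xs\ge\gamma g(z)e$, however small $\gamma>0$ is. Condition (C2) only keeps the arguments of $r$ away from the end of its domain. It puts no lower bound on the targets.

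Our algorithm imitates two scalar problems, $\min x$ and $\min\frac12x^2$ over $x\ge0$. Start both at $x=s=1$ and use targets $\nu_0,\nu_1,\dots$. Their gaps $a_k$ and $h_k$ satisfy $a_0=h_0=1$ and

$$a_{k+1}=a_k\big(1+r(a_k/\nu_k)\big),\qquad \sqrt{h_{k+1}}=\sqrt{h_k}\,\big(1+\tfrac12r(h_k/\nu_k)\big).\tag{6}$$

**Definition 2.** A *schedule* of length $T$ is a list $\nu_0,\dots,\nu_{T-1}>0$ for which all factors in (6) are defined and positive, and $a_T<1$. Its *gain* is $\sigma=a_T$, and its *mismatch* is $\chi=|h_T/a_T-1|$. A number $H\ge2$ is a *height* of the schedule if

* all $a_k,h_k,\nu_k$ lie in $[1/H,H]$, and
* within distance $1/H$ of each argument of $r$ in (6), $r$ is defined and $|r|,|r'|\le H$.

A *reduced schedule* is defined in the same way with $h_k$ omitted and $\chi=0$.

The algorithm has levels $j=0,\dots,J$, where $J=0$ or $J=\infty$. Level $j$ has a schedule of gain $\sigma_j$ and two positive tolerances $\eta_j,\beta_j$. With $T,H,\chi$ denoting the parameters of that schedule, we require

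$$H^{11(T+1)}\eta_j+\sqrt n\,\chi\le\beta_j\le\beta,\tag{7}$$

where $\beta$ is the constant of Lemma 3 below.

**Algorithm 1** Full-Newton step algorithm with barrier schedules

> **Input:** an accuracy $\epsilon$; levels satisfying (7); $z^0\in\mathcal F^0$ and $\mu^0$ with $\delta(z^0,\mu^0)\le\beta$.
>
> **begin** $z:=z^0$; $\mu:=\mu^0$; $j:=0$.
>
> **While** $2n\mu>\epsilon$ **do**
>
> 1. Take steps with target $\mu$ until $\delta(z,\mu)\le\eta_j$.
> 2. From $z$, try the targets $\nu_0\mu,\dots,\nu_{T-1}\mu$ of level $j$. The trial *succeeds* if all its steps are admissible and its last point $z'$ has $\delta(z',\sigma_j\mu)\le\beta_j$.
> 3. On success, put $z:=z'$, $\mu:=\sigma_j\mu$ and $j:=\min(j+1,J)$.
> 4. On failure, discard the trial. If $j>0$, put $j:=j-1$. Otherwise, make a *short step*: put $\mu:=\mu/(1+\beta/\sqrt n)$ and take one step with target $\mu$.
>
> **end While**
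>
> **end.**

One pass through the loop is a *round*. All counts of Newton systems include the discarded trials.

## 4 Analysis of convergence and complexity

We begin with the lower bounds. They rest on the following consequence of (3):

$$xs_++sx_+=xs\big(2e+r(xs/\mu)\big)\ge(2-\omega)xs.\tag{8}$$

**Lemma 1.** Let $\omega<2$. Every admissible step satisfies $g(z_+)\ge(1-\omega)g(z)$. If $b=0$ and $c=0$, it satisfies $g(z_+)\ge(1-\omega/2)^2g(z)$.

*Proof.* We have $g(z_+)=\sum_ix_is_i(1+r(x_is_i/\mu))+\Delta x^T\Delta s$, and the last term is nonnegative. This gives the first claim. If $b=0$ and $c=0$, then $z,z_+\in\mathcal L$. By (8), (1) and the Cauchy–Schwarz inequality,

$$(2-\omega)g(z)\le2x^TQx_+\le2\sqrt{g(z)g(z_+)}.\qquad\square$$

The next lemma extends the second bound to every degenerate problem.

**Lemma 2.** Let the problem be degenerate and let $\omega<2$. Suppose that a run satisfies (C1), or that it satisfies (C2) and $\omega>1$. Then

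$$\liminf_{k\to\infty}g_k^{1/k}\ge(1-\omega/2)^2.$$

*Proof.* Fix an optimal $z^*$ with $x_i^*+s_i^*>0$ for all $i\notin D$. For $z\in\mathcal F$, put

$$G=(x-x^*)^TQ(x-x^*),\quad L=x^Ts^*+s^Tx^*,\quad E=\sqrt G+L,\quad U=\sum_{i\in D}x_is_i.$$

By (1), $g(z)=G+L$. Thus the optimal set is the polyhedron $\{z\in\mathcal F:Qx=Qx^*,\ L=0\}$. By Hoffman's theorem [6], the distance to the solution set of a fixed solvable linear system is at most a constant times the violation. So there is an optimal $\hat z$ with $\|z-\hat z\|=O(E)$.

Take a second point $z'\in\mathcal F$, and apply (1) to $w=z-\hat z$ and $w'=z'-\hat z'$:

$$w_x^Tw_s'+w_s^Tw_x'=2(x-x^*)^TQ(x'-x^*).$$

If $x_i^*>0$, then $(w_s)_i=s_i=O(L)$ and $(w'_s)_i=O(L')$. If $s_i^*>0$, the same holds for the $x$-components. Therefore

$$\sum_{i\in D}(x_is_i'+s_ix_i')=2(x-x^*)^TQ(x'-x^*)+O(EL'+E'L).\tag{9}$$

Taking $z'=z$ gives $U=G+O(EL)$.

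Assume for now that $L_k=o(\sqrt{U_k})$ along the run. Then $|U_k-G_k|=o(U_k+G_k)$, so $G_k\sim U_k$ and $E_k=O(\sqrt{U_k})$. Applying (8) and (9) to $z^k,z^{k+1}$ gives

$$(2-\omega)U_k\le(2+o(1))\sqrt{U_kU_{k+1}}.$$

Thus $\liminf U_{k+1}/U_k\ge(1-\omega/2)^2$, and the lemma follows from $g_k\ge U_k$.

It remains to verify the assumption. Under (C1), it follows from $L_k\le g_k$ and $U_k\ge\min_ix_i^ks_i^k$. Under (C2) with $\omega>1$, it suffices to prove $\liminf U_k/g_k>0$.

Suppose instead that $U_k=o(g_k)$ along a subsequence, to which we restrict $k$. Let $\ell_0>\ell$ be the infimum in (C2). Then $\mu_k\le U_k/\ell_0=o(g_k)$. For fixed $t>\ell_0$, separating the indices with $x_i^ks_i^k\le t\mu_k$ gives

$$0\le\sum_ix_i^ks_i^k\big(r(x_i^ks_i^k/\mu_k)+\omega\big)\le nt\mu_k(r(\ell_0)+\omega)+(r(t)+\omega)g_k.$$

As $t$ is arbitrary, the sum is $o(g_k)$. By (8),

$$(x^k)^Ts^{k+1}+(s^k)^Tx^{k+1}=(2-\omega+o(1))g_k.$$

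By (1), the left side also equals

$$L_k+L_{k+1}+2(x^k-x^*)^TQ(x^{k+1}-x^*)\ge L_k-2\sqrt{G_kg_{k+1}}.$$

Here $G_k=U_k+O(E_kL_k)=o(g_k)$, so $L_k\sim g_k$. Moreover, (8) and the arithmetic–geometric mean inequality give $g_{k+1}\le(1+r(\ell_0)/2)^2g_k$. It follows that $2-\omega\ge1$, a contradiction. □

We turn to the upper bounds. The first lemma is the usual local analysis.

**Lemma 3.** There is $\beta\in(0,\frac19]$, depending only on $r$, with $1-3\beta>\ell$ and the following property. If $z\in\mathcal F^0$ and $\delta=\delta(z,\mu)\le3\beta$, then the step with target $\mu$ is admissible, and

$$\frac{\delta(z_+,\mu)}{9\beta}\le\Big(\frac\delta{9\beta}\Big)^2,\qquad \|z/z(\mu)-e\|\le5\delta.$$

*Proof.* For $t$ near $1$, we have $|\sqrt t\,r(t)|\le2|t-1|$ and $|t(1+r(t))-1|\le C_0(t-1)^2$. Put $u=xs/\mu$, $d_x=\sqrt u\,\Delta x/x$ and $d_s=\sqrt u\,\Delta s/s$. For small $\delta$, (2) gives $\|d_x\|^2+\|d_s\|^2\le4\delta^2$, so $z_+>0$. Since

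$$x_+s_+/\mu=u(e+r(u))+d_xd_s,$$

we get $\delta(z_+,\mu)\le(C_0+2)\delta^2$. Any sufficiently small $\beta$ gives the first inequality.

Next, put $X=x/x(\mu)$ and $S=s/s(\mu)$, so that $XS=u$. By (1),

$$0\le(X-e)^T(S-e)=\|\sqrt u-e\|^2-\|\sqrt X-\sqrt S\|^2.$$

Hence $\|\sqrt X-\sqrt S\|\le\delta$ and $\sqrt X\le u^{1/4}+\delta e\le2e$. From $X-e=\sqrt X(\sqrt X-\sqrt S)+\sqrt u-e$, we obtain $\|X-e\|\le3\delta$. The same bound holds for $S$, and $3\sqrt2<5$. □

If $\delta(z,\mu)\le\beta$, dividing $\mu$ by $1+\beta/\sqrt n$ leaves the proximity at most $3\beta$. Thus Algorithm 1 is well defined, and each round ends with $\delta(z,\mu)\le\beta$. In particular, $g(z)\le2n\mu\le\epsilon$ at termination.

We now show that the central path behaves piecewise like the scalar problems. A *type* is a vector $\xi\in\{0,\frac12,1\}^{2n}$ with $\xi_i+\xi_{n+i}=1$ for $i\le n$. The proof adapts the max central path of [2] to a quadratic objective.

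**Lemma 4.** At most $4n2^n$ points cut $(0,\infty)$ into intervals, each having a type $\xi$ such that

$$\frac1{12n}\Big(\frac{\mu'}\mu\Big)^{\xi_i}\le\frac{z_i(\mu')}{z_i(\mu)}\le12n\Big(\frac{\mu'}\mu\Big)^{\xi_i}\qquad(1\le i\le2n)\tag{10}$$

for all $\mu,\mu'$ in the interval. For a nondegenerate problem, the type of the interval adjacent to $0$ has no entry $\frac12$.

*Proof.* Let $f^*$ be the optimal value. For $i\le n$ and $\gamma>0$, put

$$M_i(\gamma)=\max\{x_i:\ Ax=b,\ x\ge0,\ f(x)\le f^*+\gamma\}.$$

Convexity of $f$ at $x(\mu)$ gives $s(\mu)^Tx\le f(x)-f^*+n\mu$ for all primal feasible $x$. So the level sets are compact. Since also $f(x(\mu))\le f^*+n\mu$,

$$x_i(\mu)\le M_i(n\mu)\le2n\,x_i(\mu).\tag{11}$$

The function $M_i$ is positive, concave and nondecreasing. It is therefore strictly increasing up to some point of $[0,\infty]$ and constant afterwards. On the increasing part, its inverse is

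$$\phi(t)=\min\{f(x)-f^*:\ Ax=b,\ x\ge0,\ x_i=t\}.$$

Fix one of the $2^n$ complementarity patterns in the Karush–Kuhn–Tucker system of this problem. The values of $t$ at which that pattern has a solution form a closed interval. Solutions at two such values can be interpolated linearly, so $\phi$ is a polynomial of degree at most two on this interval. Hence $\phi$ has at most $2^n$ quadratic pieces.

On a piece of the increasing part with left end $t_0\ge0$, write

$$M_i=t_0+\tau,\qquad \gamma=\gamma_0+\gamma_1\tau+\gamma_2\tau^2.$$

The coefficients are nonnegative because $\phi$ is positive, increasing and convex there. Split the piece into at most four parts, according to the largest term in each of the two sums. On each part, define $\xi_i$ as follows.

* If $t_0\ge\tau$, then $M_i$ varies by a factor at most $2$. Take $\xi_i=0$.
* Otherwise, if $\gamma_0$ is largest, then $\gamma$ varies by a factor at most $3$. By concavity, so does $M_i$. Take $\xi_i=0$.
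* Otherwise, take $\xi_i=1$ if $\gamma_1\tau$ is largest, and $\xi_i=\frac12$ if $\gamma_2\tau^2$ is largest.

On the constant part of $M_i$, take $\xi_i=0$. In every case, $M_i(\gamma)\gamma^{-\xi_i}$ varies by a factor at most $6$. Each index $i$ contributes at most $4\cdot2^n$ cuts. Now (11) gives (10) for $x$, and $s(\mu)=\mu/x(\mu)$ gives it for $s$.

Finally, any optimal $z^*$ satisfies $x(\mu)^Ts^*+s(\mu)^Tx^*\le n\mu$ by (1), so $z(\mu)\ge z^*/n$. If $z^*$ is strictly complementary, $x_i(\mu)$ and $s_i(\mu)$ cannot both tend to zero. This proves the last claim. □

Given a type, let $w^{[\kappa]}$ be the vector that agrees with $w$ where $\xi_i=\kappa$ and is zero elsewhere. We call $\mu$ *$\eta$-flat* for this type if there are $w_{1/2},w_1\in\mathcal L$ with

$$\big\|(w_\kappa-z(\mu)^{[\kappa]})/z(\mu)\big\|\le\eta\qquad(\kappa=\tfrac12,1).$$

The next lemma turns the coarse estimate (10) into a precise one.

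**Lemma 5.** The partition of Lemma 4 can be refined into $K\le15n^22^n$ intervals with the following property. If $t\ge1$ and $[\mu/t,\mu t]$ lies in the closure of one interval, then $\mu$ is $410n^4t^{-1/2}$-flat for its type.

*Proof.* Fix an interval of Lemma 4 and a point $\bar\mu$ in it. Put $\zeta_i(\mu)=z_i(\bar\mu)(\mu/\bar\mu)^{\xi_i}$. By (10), $\zeta(\mu)$ and $z(\mu)$ agree within a factor $12n$.

Let the columns of $B\in\mathbb R^{2n\times n}$ span $\mathcal L$, and put $B(\mu)=\operatorname{diag}(\zeta(\mu))^{-1}B$. Each maximal minor of $B(\mu)$ is a constant times $\mu^{-p}$, with $p\in\{0,\frac12,\dots,n\}$. So the interval splits into at most $2n+1$ parts, on each of which one fixed row set $S$ gives a minor of largest absolute value. In total,

$$K\le(2n+1)(4n2^n+1)\le15n^22^n.$$

On one part, put $W(\mu)=B(\mu)B(\mu)_S^{-1}$, with columns indexed by $S$. By Cramer's rule, $|W_{ij}(\mu)|\le1$ throughout that part. But $W_{ij}(\mu)$ is a constant times $\mu^{\xi_j-\xi_i}$. Evaluating at $\mu t$ or $\mu/t$ gives

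$$|W_{ij}(\mu)|\le t^{-1/2}\qquad\text{if }\xi_i\ne\xi_j.\tag{12}$$

Let $y=(z(\mu)-z(\mu/t))/\zeta(\mu)$. Then $y=W(\mu)y_S$ and $\|y\|_\infty\le12n$. For $\kappa\in\{\frac12,1\}$, put $\tilde y=W(\mu)(y^{[\kappa]})_S$ and $w_\kappa=\zeta(\mu)\tilde y\in\mathcal L$.

Each entry of $\tilde y-y^{[\kappa]}$ is, up to sign, a sum of at most $n$ terms $W_{ij}y_j$ with $\xi_i\ne\xi_j$. By (12) and (10),

$$\|\tilde y-y^{[\kappa]}\|_\infty\le12n^2t^{-1/2},\qquad \|y^{[\kappa]}-z(\mu)^{[\kappa]}/\zeta(\mu)\|_\infty\le12n\,t^{-1/2}.$$

The norm in the definition of flatness is thus at most $\sqrt{2n}\cdot12n\cdot24n^2t^{-1/2}\le410n^4t^{-1/2}$. □

Near a flat point, the true iterates follow the scalar recursion (6).

**Lemma 6.** Consider a schedule with parameters $T,H,\sigma,\chi$. Let $\mu$ be $\eta$-flat, let $z\in\mathcal F^0$ satisfy $\delta(z,\mu)\le\eta$, and let $H^{11(T+1)}\eta\le1$. Then the steps from $z$ with targets $\nu_k\mu$ are admissible, and their last point $z'$ satisfies

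$$\delta(z',\sigma\mu)\le H^{11(T+1)}\eta+\sqrt n\,\chi.$$

After $k$ steps, each product $x_is_i$ is within a factor $2$ of $a_k\mu$ or $h_k\mu$. Each argument of $r$ is within $1/H$ of an argument in (6). The same holds for a reduced schedule if the type has no entry $\frac12$.

*Proof.* Dividing $z$ by $z(\mu)$ and the targets by $\mu$ preserves (2) and (3). So we may assume $z(\mu)=e$ and $\mu=1$. Define

$$\hat z^k=e^{[0]}+\sqrt{h_k}\,e^{[1/2]}+a_ke^{[1]},\qquad \hat\Delta=\hat z^{k+1}-\hat z^k.$$

By (6), $\hat\Delta$ satisfies the componentwise equation in (3) at $\hat z^k$ with target $\nu_k$. By flatness,

$$w=(\sqrt{h_{k+1}}-\sqrt{h_k})\,w_{1/2}+(a_{k+1}-a_k)\,w_1\in\mathcal L$$

satisfies $\|w-\hat\Delta\|\le2H\eta$.

Let $z^k$ be the true iterates and put $\varepsilon_k=H^{11k+3}\eta$, so that $\varepsilon_k\le H^{-8}$ for $k\le T$. We prove by induction that $\|z^k-\hat z^k\|\le\varepsilon_k$. For $k=0$, this follows from the last part of the proof of Lemma 3, which is valid whenever $\delta\le\frac13$.

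Assume the bound for some $k<T$, and drop the superscripts. The entries of $z$ lie in $[1/(2H),2H]$, and $\|xs-\hat x\hat s\|\le3H\varepsilon_k$. The true and ideal arguments of $r$ therefore differ by at most $3H^2\varepsilon_k\le1/H$. So the step is defined, and

$$\|r(xs/\nu_k)-r(\hat x\hat s/\nu_k)\|\le3H^3\varepsilon_k.$$

Also,

$$\|w_x/x-\hat\Delta_x/\hat x\|\le4H^2\eta+2H^3\varepsilon_k\le4H^3\varepsilon_k,$$

and likewise for $s$. Thus $w$ solves (3) with a residual of norm at most $11H^3\varepsilon_k$. Applying (2) to $\Delta z-w\in\mathcal L$ gives $\|\Delta z-w\|\le44H^5\varepsilon_k$. Consequently,

$$\|z^{k+1}-\hat z^{k+1}\|\le(1+2H+44H^5)\varepsilon_k\le H^{11}\varepsilon_k.$$

This completes the induction and shows that $z^{k+1}>0$.

The claim about the products follows from $3H\varepsilon_k\le1/(2H)$. Finally, $\delta(z^T,\sigma)\le3H^2\varepsilon_T+\sqrt n\,\chi$, which gives the stated bound. □

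It remains to construct schedules. To make both gaps in (6) small, one step must have $r\approx-1$ on the first problem and $r\approx-2$ on the second. The value $-2$ is the classical doubling of Newton's step at a double root. Mizuno [9] distinguishes the two kinds of indices by estimating them. Here a preliminary step separates their products, and the profile then treats them differently by itself.

**Lemma 7.** Let $\omega>2$, or let $r$ be a power profile with $q=\frac12$. For all sufficiently small $\sigma$, there is a schedule of length $2$, gain $\sigma$, mismatch $0$ and height $\sigma^{-3}$.

If $\omega>1$, or if $r$ is a power profile with $q=1$, the same holds for a reduced schedule of length $1$.

*Proof.* For a parameter $a\in(0,1)$, take

$$\nu_0=\frac1{r^{-1}(a-1)},\qquad \nu_1=\frac a{r^{-1}(\sigma/a-1)}.$$

Then $a_1=a$, $h_1=(1+a)^2/4$ and $a_2=\sigma$. We also have $\sqrt{h_2}=\sqrt\sigma$ provided that

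$$F(a):=\frac{4a}{(1+a)^2}\cdot\frac{r^{-1}\big(4\sqrt\sigma/(1+a)-2\big)}{r^{-1}(\sigma/a-1)}=1.$$

Since $2\sqrt\sigma-2<\sigma-1$, we have $F(1)>1$.

Let $\omega>2$. Put $u_2=r^{-1}(-2)$ and $\underline a=1/(4u_2)$. For $\sigma\le\underline a\le a\le1$, all three values of $r^{-1}$ lie in $[1,u_2]$. Hence $F(\underline a)<1$, and $F=1$ has a root in $(\underline a,1)$. All arguments lie in a fixed compact set, so $1/\sigma$ is a height for small $\sigma$.

For (4) with $q=\frac12$, take $\nu_0=(1+\sigma)^2/4$ and $\nu_1=\sigma$. Substitution gives $a_1=a_2=h_2=\sigma$, and again $1/\sigma$ is a height for small $\sigma$.

For (5) with $q=\frac12$, we have $r^{-1}(t)=(\frac12+\frac1{t+2})^4$ for all $t>-2$. Thus $F(a)<64a/\sigma^2$, and there is a root $a\in(\sigma^2/64,1)$. For $\sigma\le\frac14$, two of the three arguments are at least $1$. The remaining one is

$$\Big(\frac12+\frac a{\sigma+a}\Big)^4\ge\ell+\frac\sigma{130}.$$

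Near these arguments, $|r|$ and $|r'|$ are $O(\sigma^{-2})$. Also, all $a_k,h_k,\nu_k$ and their reciprocals are $O(\sigma^{-2})$. Hence $\sigma^{-3}$ is a height for small $\sigma$.

For the reduced schedule, take $\nu_0=1/r^{-1}(\sigma-1)$. Its argument stays bounded if $\omega>1$, and lies in $[1,\sigma^{-2}]$ if $q=1$. □

For smaller $\omega$, longer schedules approach the lower bound of Lemma 2.

**Lemma 8.** Let $\omega\le2$ and $(1-\omega/2)^2<\rho<1$. There are $\rho_1\in(0,\rho)$ and schedules indexed by large integers $N$ such that

$$T=N+O(1),\quad \ln\frac1\sigma=N\ln\frac1{\rho_1}+O(1),\quad \ln H=O(N),\quad \sqrt n\,\chi\le\frac\beta2.$$

The constants depend only on $n,r,\rho$. Reduced schedules with these properties exist for every profile and every $\rho\in((1-\omega)_+,1)$.

*Proof.* Put $R=h_k/a_k$ and use $u=a_k/\nu_k$ as the control. We restrict it to $[1,u_1)$, where $u_1=\sup\{u:r(u)>-1\}$. For $R\ge1$, both factors in (6) are positive, and the next ratio is

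$$\Phi(R,u)=R\,\frac{(1+r(Ru)/2)^2}{1+r(u)}.$$

As $u\uparrow u_1$, the quotient $\Phi(R,u)/R$ tends to $(1-\omega/2)^2/(1-\omega)>1$ if $\omega<1$, and to $\infty$ otherwise. On the other hand, $\Phi(R,1)<R$ for $R>1$. The schedule has three phases.

*Separation.* The above limit does not depend on $R$. So finitely many steps lead from $R=1$ to a ratio $R$ with $(1+r(R)/2)^2<\rho$.

*Contraction.* By continuity, some $u$ satisfies $\Phi(R,u)=R$. This step multiplies both gaps by $\rho_1=(1+r(Ru)/2)^2<\rho$. Repeat it $N$ times.

*Return.* If $\Phi(R,1)\le1$, choose $u$ with $\Phi(R,u)=1$ and stop. Otherwise, use $u=1$ and repeat. If this never stops, the ratios decrease to a fixed point of $\Phi(\cdot,1)$ in $[1,\infty)$, which must be $1$. In either case, finitely many steps give $R-1\le\beta/(2\sqrt n)$.

The controls in the first and third phases do not depend on $N$. Hence the arguments of $r$ belong to a fixed finite set, and the estimates follow. For a reduced schedule, repeat $N$ times a control $u$ with $0<1+r(u)<\rho$. □

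We can now count rounds. Put

$$\Lambda=\ln\frac{2n\mu^0}\epsilon,\qquad \Gamma=2\ln(410n^4),$$

and assume $\Lambda\ge2$. We call $\tau=\ln(\mu^0/\mu)$ the *time*. Every round starts at a time in $[0,\Lambda)$. A success at level $j$ advances the time by $\ln(1/\sigma_j)$, and a short step advances it by an amount between $\beta/(2\sqrt n)$ and $1$.

Let $\Sigma$ consist of $0$ and the times of the cuts in Lemma 5, so that $|\Sigma|\le K$. Let $d$ be the distance from the current time to $\Sigma$. By Lemmas 5 and 6 and by (7),

$$\text{a trial at level }j\text{ succeeds if }\ d\ge\Gamma+2\ln(1/\eta_j).\tag{13}$$

For reduced schedules on a nondegenerate problem, (13) holds with $\Sigma$ replaced by the interval $[0,\max\Sigma]$.

**Theorem 1.** Let $r$ be a profile and let $\mathcal F^0\ne\emptyset$. Put

$$\rho^*=\begin{cases}(1-\omega)_+&\text{if the problem is nondegenerate},\\ (1-\omega/2)_+^2&\text{if it is degenerate}.\end{cases}$$

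(a) Every run satisfying (C1) has $\liminf g_k^{1/k}\ge\rho^*$. If $\omega>1$, (C2) may replace (C1). Neither condition is needed if the problem is nondegenerate, or if $b=0$ and $c=0$.

(b) Let $\rho^*<\rho<1$ and $\delta(z^0,\mu^0)\le\beta$. With one suitable level, Algorithm 1 stops after at most

$$\frac\Lambda{\ln(1/\rho)}+C$$

Newton systems, where $C$ is independent of $\epsilon$. If $\rho>(1-\omega/2)_+^2$, the level and $C$ depend only on $n,r,\rho$. If the algorithm is never stopped, its retained steps form a run that satisfies (C1), (C2) and $\limsup g_k^{1/k}\le\rho$.

*Proof.* Part (a) is trivial when $\rho^*=0$, and otherwise follows from Lemmas 1 and 2.

For (b), take $J=0$, $\beta_0=\beta$ and $\eta_0=\frac\beta2H^{-11(T+1)}$. If $\omega>2$, use a schedule of Lemma 7. Otherwise, use a schedule of Lemma 8, choosing a reduced one only when $\rho\le(1-\omega/2)^2$. In that case, the problem is nondegenerate.

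By Lemma 3, a round costs at most $P=T+O(\ln\ln(1/\eta_0))$ Newton systems. This is $O(\ln\ln(1/\sigma))$ for Lemma 7 and $N+O(\ln N)$ for Lemma 8. Taking $\sigma$ small or $N$ large, we fix a schedule with

$$P\le\frac{\ln(1/\sigma)}{\ln(1/\rho)}.$$

There are at most $1+\Lambda/\ln(1/\sigma)$ successes. For a schedule that is not reduced, (13) bounds the number of short steps by

$$K\Big(1+\frac{4\sqrt n}\beta\big(\Gamma+2\ln(1/\eta_0)\big)\Big).$$

As $K\le15n^22^n$, this is bounded in terms of $n,r,\rho$. For a reduced schedule, the short steps occur in a bounded time interval, so their number is also bounded independently of $\epsilon$. The count follows.

Lemma 6 applies to all sufficiently late rounds. In these rounds, all products lie within a fixed factor of the current $\mu$, and all arguments of $r$ lie in a fixed compact subset of $(\ell,\infty)$. This gives (C1) and (C2). An iterate $z^k$ in a late round starting at time $\tau$ has $g_k=O(\exp(-\tau))$ and $k\le\tau/\ln(1/\rho)+O(1)$. Hence $g_k=O(\rho^k)$. □

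**Corollary 1.** Fix $n$ and a power profile with $q>\frac12$. Consider the least number of admissible steps that reduce the gap by a factor $\varepsilon$. Its supremum over all strictly feasible problems in $n$ variables and all central starting points is

$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{2\ln\frac{2q}{2q-1}}\qquad(\varepsilon\to0).$$

*Proof.* For the lower bound, apply Lemma 1 to $\min\{\frac12\|x\|^2:x\ge0\}$. For the upper bound, let $\rho\downarrow(1-\frac1{2q})^2$ in Theorem 1(b). □

At $q=\frac12$, the dependence on the accuracy changes.

**Theorem 2.** Let $r$ be a power profile with $q\le\frac12$, or any profile with $\omega>2$. There are levels, depending only on $r$, with the following property. For every problem with $\mathcal F^0\ne\emptyset$ and every start with $\delta(z^0,\mu^0)\le\beta$, Algorithm 1 stops after

$$O\Big(\min\Big\{\sqrt n\,\Lambda,\ \ K\big(\ln\Lambda+\sqrt n\ln(2n)\big)\Big\}\Big),\qquad K\le15n^22^n,$$

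Newton systems. The count is also $O(\ln\Lambda)+C$, where $C$ depends on $r$, the problem and the start. The constants in $O(\cdot)$ depend only on $r$.

On nondegenerate problems, the bound $O(\ln\Lambda)+C$ also holds for all power profiles with $q\le1$ and all profiles with $\omega>1$.

*Proof.* Choose $\sigma_0\le\beta^2$ small enough for Lemma 7, and use its schedules with

$$J=\infty,\qquad \sigma_j=\sigma_0^{2^j},\qquad \eta_j=\sigma_j^{100},\qquad \beta_j=\sigma_j.$$

Then (7) holds, because $T\le2$ and $H=\sigma_j^{-3}$.

A round at level $j\ge1$ starts with $\delta\le\sigma_{j-1}$, whether it follows a success or a failure. Hence $\delta/(9\beta)\le\sigma_j^{1/4}$, and nine centering steps suffice by Lemma 3. At level $0$, the number of centering steps is also bounded. So every round costs $O(1)$ Newton systems.

Failures at positive levels are no more numerous than successes. It therefore suffices to count successes and short steps. Each advances the time by at least $\beta/(2\sqrt n)$, which proves the bound $O(\sqrt n\Lambda)$.

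Let $\lambda=\ln(1/\sigma_j)\ge1$ for the current level. We claim that every round starts with

$$d\le\Gamma+400\lambda.\tag{14}$$

Initially, $d=0$. A success increases $d$ by at most $\lambda$ and doubles $\lambda$, so it preserves (14). At a failure, (13) gives $d<\Gamma+200\lambda$. Then either $\lambda$ is halved and $d$ is unchanged, or a short step increases $d$ by at most $1$. This proves (14).

By (13), short steps start within distance $O(\ln(2n))$ of $\Sigma$. Their number is thus $O(K\sqrt n\ln(2n))$. Since $\lambda\ge1$, there are $O(K\Gamma)$ successes with $d\le2\Gamma$.

By (14), a success with $d>2\Gamma$ advances the time by at least $d/800$. Assign it to a nearest point of $\Sigma$ and to the integer $p\ge0$ with $2^p\le d<2^{p+1}$. Each such pair receives $O(1)$ successes. For a fixed point of $\Sigma$, the distances range over an interval of length at most $\Lambda$, so only $O(\ln\Lambda)$ values of $p$ occur. This gives $O(K\ln\Lambda)$ successes and proves the second bound.

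Finally, replace $\Sigma$ by $[0,\max\Sigma]$. Then (13) and (14) still hold. The successes with $d\le2\Gamma$ and the short steps occur in a bounded time interval, and the other successes number $O(\ln\Lambda)$. The same argument applies to the reduced schedules of Lemma 7 on a nondegenerate problem. □

## 5 Comparative examples

Table 1 lists the values given by Theorem 1. Every zero entry comes with a doubly logarithmic bound from Theorem 2.

Table 1: Infimum $\rho^*$ of the linear rates of runs satisfying (C1).

| Direction | $\omega$ | Nondegenerate | Degenerate |
|---|---|---|---|
| (5), $q=2$ [4, 17] | $1/2$ | $1/2$ | $9/16$ |
| (5), $q=7/4$ [18] | $4/7$ | $3/7$ | $25/49$ |
| (5), $q=3/2$ [16] | $2/3$ | $1/3$ | $4/9$ |
| (5), $q=5/4$ [8] | $4/5$ | $1/5$ | $9/25$ |
| (4) or (5), $q=1$ | $1$ | $0$ | $1/4$ |
| (4) or (5), $q=2/3$ | $3/2$ | $0$ | $1/16$ |
| (4) or (5), $q\le1/2$ | $\ge2$ | $0$ | $0$ |

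For the direction of [8], fix $n$ and let the accuracy tend to zero. By Corollary 1, the coefficient $7\sqrt n$ can be replaced by any number above $1/\ln(25/9)\approx0.979$, and by no number below it.

**Example 1.** Consider $\min\{x_1+\frac12x_2^2:x\ge0\}$, started at $x=s=e$. Its two products follow (6) exactly. For $q\le\frac12$ and any small $\sigma$, Lemma 7 gives two full steps that land on $z(\sigma)$. For the direction of [1], their targets are $(1+\sigma)^2/4$ and $\sigma$. For $q>\frac12$, every run has $g_k\ge(1-\frac1{2q})^{2k}$.

**Example 2.** Most experiments in [8] halve $\mu$ at each step. With (5) and $q=2$, such a run cannot keep pace with $\mu$ on any degenerate problem, because

$$\limsup g_k^{1/k}\ge\tfrac9{16}>\tfrac12.$$

Indeed, admissibility gives $x_i^ks_i^k>\mu_k/2$. Since $(9/16)^2<\frac12$, a smaller rate would imply (C1) and contradict Lemma 2.

## 6 General conclusion

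For directions with a decreasing profile, the best linear rate of full-Newton steps satisfying (C1) depends only on the limit $\omega$ and on strict complementarity. Lowering the power from $\frac54$ into $(\frac12,1)$, as proposed in [8], permits superlinear convergence on nondegenerate problems but leaves a positive worst-case rate for CQO. At $q\le\frac12$, that obstruction disappears, and a doubly logarithmic bound holds uniformly in the data.

We have not proved that (C1) and (C2) can be removed on all degenerate problems. Nor do we claim that the factors $K$ and $\ln\Lambda$ in Theorem 2 are optimal. Our uniform bounds are exponential in $n$, so they guarantee an improvement over $O(\sqrt n\Lambda)$ only at very high accuracy. The practical value of the two-step schedules remains to be tested.
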